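\documentclass[article]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Data compression and recognition of chaotic sequences:\\
polynomial resolution for a family of Lozi maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately a zipper can recognize the chaotic system that
produced a symbolic sequence. The sources are the stationary binary
sequences of the Lozi map, with $0<b\le1/2$ fixed and
$1.598\le a\le2-b/2$. The zipper is LZ77, with the same cost assigned to
every phrase. For reference files of length $n$ and probes of length
$n^\beta$, $0<\beta<1$, we prove that the symmetrized zipping estimate
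of the relative entropy separates any two values of $a$ at distance at
least $n^{-\gamma}$, for some $\gamma>0$. The resolution is thus
polynomial, although the known rates of convergence of LZ77 to the
entropy are logarithmic. The signal comes from words of the probe that
are forbidden for the reference. We also show that the best resolution
of any method is of order $1/n$, and give an estimator that attains it.
When the reference has the smaller parameter, the relative entropy is
infinite and the learning function has no crossover length growing with
the reference.
\end{abstract}

\maketitle

\section{Introduction}

A coarse measurement turns the orbit of a chaotic system into a string
of symbols. A basic task of time series analysis is to go back from the
string to the system. Compression algorithms offer a way of doing this
without a model. One appends a probe to a reference file, zips the
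result, and records how much the probe has cost \cite{bcl}.

Puglisi, Benedetto, Caglioti, Loreto and Vulpiani \cite{source} studied
this procedure for the Lempel--Ziv algorithm LZ77 \cite{lz77}. They
argued that the zipper measures the relative entropy of the two sources
as long as the probe is shorter than a crossover length. They then used
it to recognize numerically the parameter of a Lozi map \cite{lozi}, at
$a=1.6$, $b=0.5$. They described the experiment as preliminary, and they
remarked that different Lozi maps forbid different words, so that the
relative entropy on which the method rests need not exist. It remained
to understand why the recognition works and how close two systems can be
before it fails.

The rigorous theory has mostly concerned a fixed pair of sources. Ziv
and Merhav \cite{zm} proved that cross-parsing estimates the relative
entropy of Markov chains, and Barnfield {\em et al.}~\cite{bgpr} extended
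this beyond the Markov case. Kontoyiannis \cite{kont} obtained limit
laws for waiting times and match lengths. Tests based on compressors are
studied in \cite{ryabko}, and the number of words common to two Markov
strings in \cite{jms}. These results do not address two sources that
approach each other. The difficulty is that the code rate of LZ77 is
only known to reach the entropy at an inverse logarithmic speed
\cite{savari}. Separate estimates of this kind for two code lengths
cannot detect a polynomially small difference.

On the dynamical side, the attractor of the Lozi map was constructed by
Misiurewicz \cite{mis}. Its ergodic properties were studied in
\cite{cl,young}, and its symbolic dynamics in \cite{ishii,ms}. For
unimodal maps, algorithms that read the parameter from the admissibility
of a symbolic sequence have been proposed, for instance in \cite{wu}. We
know of no earlier bound on the resolution of a zipper for such systems,
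and of no earlier optimal rate for the Lozi map.

In this paper we prove that the resolution is polynomial. We take
$0<b\le1/2$ fixed and $1.598\le a\le2-b/2$, a range which contains the
unknown system of \cite{source} and Lozi's values $(1.7,0.5)$. Code
lengths are measured by counting phrases. For the symmetrized estimate
the result holds on both sides of the true parameter. For the
unsymmetrized one it holds when the probe has the larger parameter,
which already gives a recognition rule.

The mechanism is the following. If the parameter of the probe exceeds
that of the reference by a small $\delta$, the probe contains a
forbidden word at least once every $O(1/\delta)$ symbols on average.
Each of these costs an extra phrase with probability bounded away from
zero. All the other word probabilities change as well, and the main work
is to show that this cannot cancel the signal. We do so by exchanging
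one reference for the other a block at a time, in the manner of
Lindeberg's method and Russo's formula \cite{russo}. The dynamical input
consists of a growth lemma, a coupling and a stability estimate. These
follow known ideas \cite{mis,young,chernov,bfg,keller}, and we prove
them in the uniform form that we need.

Section II gives the definitions and states the results. Section III
treats the symbolic dynamics. Section IV deals with forbidden words,
relative entropy and learning, and finds the optimal resolution. Section
V analyzes the zipper, and Section VI applies the analysis to the
recognition experiment. Section VII lists what is left open.

\section{Basic concepts}

\subsection{The Lozi sources}

After elimination of its second coordinate the Lozi map reads
\begin{equation}
x_{t+1}=1-as_tx_t+bx_{t-1},\qquad s_t={\rm sign}\,x_t.\label{map}
\end{equation}
Throughout, $b\in(0,1/2]$ is fixed and $a\in\cI=[1.598,\,2-b/2]$. The
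constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line.
They never depend on $a$.

Let $\lambda\in(a,2]$ be the positive root of $\lambda^2=a\lambda+b$.
Put $\kappa=\lambda-a=b/\lambda<0.27$ and $z=1/(1-\kappa)<1.37$. In the
plane $(y,x)=(x_{t-1},x_t)$ the triangle
\[
\Delta_a=\{-1/(\lambda-1)\le x+\kappa y\le z-a|y|\}
\]
is mapped into itself. Indeed, with $x'=x_{t+1}$, one has
$x'+\kappa x=1-a|x|+\kappa(x+\lambda y)\le z-a|x|$. For $x\le0$ the left
side equals $1+\lambda(x+\kappa y)\ge-1/(\lambda-1)$. For $x\ge0$ it is
at least $1-(a-\kappa)z$, because $(a-\kappa)^2>b$, and the inequality
$1-(a-\kappa)z\ge-1/(\lambda-1)$ is equivalent to $\lambda\le2$. The
inequalities defining $\Delta_a$ show that its orbits satisfy
\begin{equation}
|x_t|<1.91;\qquad x_t=0\ \Longrightarrow\ x_{t-1}>-1.04,\ \ x_{t+1}>0.48.
\label{bounds}
\end{equation}

A word in the letters $\pm$ is {\em legal} at $a$ if it is the sign
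sequence of an orbit in $\Delta_a$, a zero being read as either sign.
Otherwise it is {\em forbidden}. Factors, i.e.\ subwords, of a legal word
are legal. In Section III we construct a stationary law $Q_a$ on sign
sequences. It is the limit, after a transient, of the law obtained from
any absolutely continuous initial distribution in $\Delta_a$. We call it
the Lozi source. We write $X[j,i)=X_j\dots X_{i-1}$.

\subsection{The zipper and the results}

LZ77 cuts a text $w$ into phrases from left to right. Each phrase is the
longest prefix of the remaining text that also starts at an earlier
position, or a single letter if there is none. Let $\cN(w)$ be the
number of phrases.

Let $A$ and $B$ be references of length $n$, drawn from $Q_{a_A}$ and
$Q_{a_B}$. Let $A^*$ and $B^*$ be probes of length
$m=\lfloor n^\beta\rfloor$ from the same two sources. The four files are
independent, and $+$ denotes concatenation. If every phrase costs
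$\ln n$, the estimate of the relative entropy used in \cite{source} is
\[
\hat D(B\|A)=\frac{\ln n}{m}
\Big\{[\cN(A+B^*)-\cN(A)]-[\cN(B+B^*)-\cN(B)]\Big\}.
\]
Another fixed width of the pointers would only change the prefactor. Put
$\delta=|a_A-a_B|$.

\begin{theorem}\label{main}
For every $\beta\in(0,1)$ there are $\gamma,c,C>0$ such that, for all
large $n$ and uniformly in $a_A,a_B\in\cI$, the following hold with
probability at least $1-Cn^{-2\gamma}$.
\begin{enumerate}
\item[(i)] If $a_A=a_B$, then $|\hat D(B\|A)|\le n^{-\gamma}$.
\item[(ii)] If $a_B-a_A\ge n^{-\gamma}$, then
$\hat D(B\|A)\ge c\min(\delta\ln n,1)$.
\item[(iii)] If $\delta\ge n^{-\gamma}$, then
$\hat D(B\|A)+\hat D(A\|B)\ge c\min(\delta\ln n,1)$.
\end{enumerate}
Moreover, for fixed $a_A>a_B$, the estimate $\hat D(B\|A)$ exceeds a
positive constant with probability tending to one.
\end{theorem}

Suppose that the unknown $a_A$ belongs to a list of candidates $a_B$
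spaced at least $n^{-\gamma}$ apart. By a union bound, the minimizer of
the symmetrized estimate is the true parameter with probability
$1-O(n^{-\gamma})$. So is the largest candidate with
$\hat D(B\|A)\le n^{-\gamma}$.

The second theorem gives the limit for all methods. Let $D_N(B\|A)$ be
the relative entropy of the laws of $N$ symbols. The learning function
$P(L_A,L_B)$ of \cite{source} is defined from independent samples of
$Q_{a_A}$ and $Q_{a_B}$, of lengths $L_A$ and $L_B$. It is the
probability that a further independent $Q_{a_B}$-sequence finds a longer
prefix of itself in the first sample than in the second.

\begin{theorem}\label{ideal}
Let all parameters belong to $\cI$.
\begin{enumerate}
\item[(i)] Let $\hat a_n$ be the infimum of the parameters at which $n$
observed symbols are legal. Under $Q_a$ one has $\hat a_n\le a$, and
$Q_a(a-\hat a_n>t/n)\le Ce^{-t/6}$ for all $t\ge0$.
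\item[(ii)] There is $c>0$ such that, for large $n$ and any two
parameters at distance $2c/n$, every estimator based on $n$ symbols errs
by at least $c/n$ with probability at least $1/3$ at one of them.
\item[(iii)] If $a_A>a_B$, then $D_N(B\|A)\ge N\delta/6-C$. If
$a_A<a_B$, then $D_N(B\|A)=\infty$ for $N\ge C/\delta$.
\item[(iv)] If $a_A<a_B$, then $P(L_A,L_B)\le CL_B^{-\delta/9}$ for
every $L_A$.
\end{enumerate}
\end{theorem}

\section{Symbolic dynamics of the Lozi map}

\subsection{Segments and weights}

Let $u=s_0\dots s_{k-1}$. A {\em solution with signs} $u$ is a sequence
$x_{-1},\dots,x_k$ obeying the linear recursion in \eqref{map}, whether
or not $s_t$ is the sign of $x_t$. The system is diagonally dominant,
since $(1+b)/a<0.94$. Hence $x_{-1}$ and $x_k$ can be prescribed freely,
and bounded boundary values give a uniformly bounded solution. The
difference $e$ of two such solutions, with parameters $a$ and $a'$,
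obeys $a|e_t|\le|e_{t+1}|+b|e_{t-1}|+C|a-a'|$. Therefore
\begin{equation}
|e_t|\le C\big(\theta^t|e_{-1}|+\theta^{k-t}|e_k|+|a-a'|\big).
\label{shadow}
\end{equation}

A {\em segment} is a set $W=\{(y_0+qx,x):x\in I\}$, with $I$ a closed
interval and $|q|\le q_*=0.855$. Its length is $|W|=|I|$. The branch
with sign $s$ changes the slope into $q'=1/(-as+bq)$, so that
$1/2.43\le|q'|\le q_*$, and it divides lengths by $|q'|$. If
$q_1,\dots,q_k$ are the successive slopes along $u$, we set
\[
g_W(u)=|q_1\cdots q_k|,\qquad g(u)=g_a(u)=\max_Wg_W(u),\qquad
\Lambda(u)=-\ln g(u).
\]
The map $q\mapsto q'$ contracts by the factor $bq_*^2<0.366$.
Consequently
\begin{equation}
g_W\ge cg,\qquad cg(u)g(v)\le g(uv)\le g(u)g(v),\qquad
0.156|u|\le\Lambda(u)\le0.89|u|.\label{weights}
\end{equation}
The stretching factors $\mu_t=1/|q_t|$ satisfy
$|\partial_a\mu_{t+1}-1|\le0.366|\partial_a\mu_t|$, so that
$0.42\le\partial_a\mu_t\le1.58$. Hence, for $a'<a$,
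\begin{equation}
e^{-2(a-a')|u|}\le g_a(u)/g_{a'}(u)\le e^{-(a-a')|u|/6}.\label{mono}
\end{equation}
Finally, with $d=b-abq$, two steps of the recursion give
\begin{equation}
g_W(++)+g_W(-+)=\frac1{a^2+d}+\frac1{a^2-d}\le\sigma<1.\label{two}
\end{equation}
This holds because $a^2-2>0.553$ while
$(d/a)^2\le(0.5/a+0.4275)^2<0.549$. It is the reason for the lower end
of $\cI$. Two-step estimates of this kind appear in \cite{mis,gs}.

\subsection{Counting words}

Take a segment $W$ and tolerances $0\le\tau_t\le10^{-3}$. For $|u|=k$,
consider the solutions with signs $u$ that start on $W$ and satisfy
$s_tx_t\ge-\tau_t$ for $0\le t<k$ and $|x_t|\le1.95$ for $0\le t\le k$.
Their values $x_k$ form an interval $I(u)$. When it is not empty we call
it a {\em piece}, of weight $g_W(u)$. Let $Z_k$ be the total weight of
the pieces at time $k$.

\begin{lemma}\label{growth}
One has $Z_k\le C\exp(C\sum_{t<k}\tau_t)$. If all $\tau_t=0$, then
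$Z_k\le C(\theta^k+|W|)$.
\end{lemma}
\begin{proof}
Call a piece small if its length is at most $10^{-3}$. If a small piece
at time $t\ge1$ has two children, then $|x_t|\le0.002$ on it, so
$x_{t+1}\ge0.021$. Both children can then only be continued with the
sign $+$. Thus the weight descending from a small piece is multiplied
either by at most $q_*$ in one step or, by \eqref{two}, by at most
$\sigma$ in two steps. The weight descending for $j$ steps through small
pieces only is therefore multiplied by at most $C\theta^j$.

Put $Y_k=\sum_ug_W(u)|I(u)|$. The pieces at time $j$ that are not small
weigh at most $10^3Y_j$. Grouping the pieces at time $k$ by their last
such ancestor gives $Z_k\le C\theta^k+C\max_{j<k}Y_j$. Also
$Y_0\le\min(|W|,4)$ and $Y_{k+1}\le Y_k+2\tau_kZ_k$. Both claims follow.
\end{proof}

Summing over the pieces with $\tau_t=0$, we get for every
$E\subset\mathbb R$
\begin{equation}
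\big|\{\mbox{points of $W$ whose orbit has $|x_0|,\dots,|x_t|\le1.95$
and $x_t\in E$}\}\big|\le C|E|.\label{density}
\end{equation}

Let $\cL_k(a,\tau)$ be the set of words of length $k$ that admit a
solution with $s_tx_t\ge-\tau$ and $|x_t|\le1.92$ throughout. It
contains the legal words. For $\tau\le10^{-4}$,
\begin{equation}
\sum_{u\in\cL_k(a,\tau)}g_a(u)\le Ce^{C\tau k}.\label{partition}
\end{equation}
To see this, replace $x_{-1}$ by $0$ and keep $x_k$. By \eqref{shadow},
from a fixed time $t_0$ on the new solution obeys the conditions of
Lemma~\ref{growth} with $\tau_t=\tau+C\theta^t$. At time $t_0$ it lies
on one of $2^{t_0}$ lines, and we apply the lemma to each.

Now let $W\subset\Delta_a$ have positive length. Let $P_W$ be the law of
the signs of a uniformly distributed point of $W$. Then
$P_W(u)=g_W(u)|I(u)|/|W|$. Given the first $k$ signs, the point is
uniform on a segment $W_k$. So $(W_k)$ is a Markov chain, and
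Lemma~\ref{growth} gives
\begin{equation}
\E_W|W_k|^{-1}\le C(\theta^k|W|^{-1}+1).\label{drift}
\end{equation}
The transition law is weakly continuous in $W$, and \eqref{drift} gives
tightness. Time averages therefore yield a stationary law $\pi$ with
$\int|W|^{-1}d\pi\le C$. We define $Q_a=\int P_W\,d\pi$, extended to
two-sided sequences. Then
\begin{equation}
Q_a(u)\le Cg_a(u).\label{gibbs}
\end{equation}
Together with \eqref{weights} and \eqref{partition} this has two
consequences.
\begin{enumerate}
\item[(C1)] Two words $u,v$ appear at prescribed disjoint positions with
probability at most $Cg(u)g(v)$.
\item[(C2)] Suppose that a rule assigns to each word $u$ of a given
length a word $v(u)$ with $g(v(u))\le\eta$. Then the observed $u$ is
followed by $v(u)$ with probability at most $C\eta$.
\end{enumerate}

\subsection{Loss of memory}

The segment $W_t$ is almost determined by the most recent symbols. For
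$|u|=2k$, let $\hat I_a(u)$ be the set of $\xi$ such that the solution
with signs $u$, $x_{-1}=0$ and $x_{2k}=\xi$ satisfies $s_tx_t\ge0$ for
$k\le t<2k$ and $|x_t|\le1.95$ for $k\le t\le2k$. Put
$\omega_a(u)=|\hat I_a(u)|$.

\begin{lemma}\label{local}
For $W\subset\Delta_a$, and for $|a-a'|k\le1$ respectively,
\[
\sum_{u:P_W(u)>0}g(u)\,|I(u)\triangle\hat I_a(u)|\le C\theta^k,\qquad
\sum_{u\ {\rm legal\ at}\ a}g(u)\,|\omega_a(u)-\omega_{a'}(u)|
\le C|a-a'|k.
\]
\end{lemma}
\begin{proof}
We may take $k$ large in the first bound. Let $u_1$ be the first half of
$u$. For each $u_1$, at most two words $u$ in the first sum have a piece
containing the image of an endpoint of $I(u_1)$. These words contribute
at most $Cq_*^k$. For the other words, by convexity, $I(u)$ is cut out
by the sign conditions at the times $t\ge k$ alone.

At those times the solution starting on the line of $W$ and the solution
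with $x_{-1}=0$, both ending at $\xi$, differ by at most $C\theta^k$. If
$\xi\in I(u)\triangle\hat I_a(u)$, one of the two is therefore a true
orbit from time $k$ on, stays in $[-1.95,1.95]$, and has
$|x_t|\le C\theta^k$ for some $t\ge k$. By \eqref{density} such $\xi$
contribute at most $Ck\theta^kg(u_1)$ for each $u_1$. We sum over $u_1$
with \eqref{partition}.

For the second bound, the two solutions with $x_{-1}=0$ and parameters
$a,a'$ differ by $O(|a-a'|)$. If
$\xi\in\hat I_a(u)\triangle\hat I_{a'}(u)$, the one that satisfies the
conditions passes within $C|a-a'|$ of $\{0,\pm1.95\}$. We conclude in
the same way, since $g_a$ and $g_{a'}$ are comparable by \eqref{mono}.
\end{proof}

Let $p_t$ be the conditional probability of the sign $+$ given $W_t$.
Let $\hat p(u)$ be the fraction of $\hat I_a(u)$ lying in $x>0$, or
$1/2$ if $\omega_a(u)=0$. The two differ by at most
$2|I\triangle\hat I_a|/|I|$, so
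\begin{equation}
\E_W\big|p_{2k}-\hat p(X[0,2k))\big|\le C\theta^k/|W|.\label{markov}
\end{equation}

\begin{lemma}\label{couple}
(i) The law of $(X_t)_{t\ge k}$ under $P_W$ is within $C\theta^k/|W|$ of
$Q_a$ in total variation.

(ii) There are weights $w_W(u)\ge0$ on finite words such that
\[
P_W\le C\sum_uw_W(u)\,[u]Q_a,\qquad \sum_uw_W(u)\le2,\qquad
\sum_{|u|>k}w_W(u)\le C\theta^k/|W|.
\]
Here $[u]Q_a$ is the law of $u$ followed by a $Q_a$-sequence.
\end{lemma}
\begin{proof}
{\em Every segment reaches the fixed point.} A piece that is not cut by
$x=0$ is stretched by at least $1/q_*$. If it is cut and neither child
is, both children have sign $+$ by \eqref{bounds}. By \eqref{two}, one
grandchild is then longer than the piece by a factor at least
$1/\sigma$. Lengths are bounded, so eventually a piece and one of its
children are both cut.

That child contains a point $(0,x)$ with $x>0.48$ and a point $(y,0)$
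with $y>-1.04$. Between them there is a point with $x>0$ and
$x-\kappa y=1/(1+\lambda)$, since this number lies in $[1/3,0.39]$. The
branch $+$ preserves the last equation. So the orbit of this point stays
positive and tends to the fixed point $x_*>0$.

Along the itinerary of this orbit the slopes tend to $-1/\lambda$. The
orbit starts inside $W$ and stays away from zero. Hence, for large $t$,
only the last two sign conditions delimit $W_t$. It follows that $W_t$
tends to the segment $W_*(a)$ of slope $-1/\lambda$ through the fixed
point, over the interval $[x_*(1-\lambda^2),x_*(1+\lambda)]$. The
crossing is transversal, so it persists for nearby $(a,W)$, and the
convergence is locally uniform.

Let $\cM$ be the set of states within a small fixed distance of
$W_*(a)$. By compactness, for every $\epsilon_0>0$ there are $t_1$ and
$p>0$ such that $P_W(W_{t_1}\in\cM)\ge p$ whenever $|W|\ge\epsilon_0$.
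In particular $\pi(\cM)\ge c$. Combined with the geometric drift
\eqref{drift}, this gives the usual bound on the first time $T$ at which
two independent chains are both in $\cM$:
$\E e^{cT}\le C(|W|^{-1}+|W'|^{-1})$. By Jensen's inequality the same
holds with exponents $-1/2$ and $c/2$ in place of $c$.

{\em Attempts.} When both chains are in $\cM$, start a third one from an
independent state of law $\pi(\cdot|\cM)$. Generate the signs of the
three chains from the same uniform random numbers. The attempt fails at
the first disagreement, at time $T'$ from its start. The two original
chains then run independently until they can try again.

While the signs agree, the three chains have the same $\hat p$. Thus
\eqref{markov} gives $\Pr(T'=k)\le C\theta^k$, with constants that do
not depend on the size of $\cM$. The law of a fixed number of signs is
continuous in $(a,W)$. Taking $\cM$ small therefore ensures
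$\Pr(T'<\infty)\le1/2$.

By the Cauchy--Schwarz inequality and \eqref{drift},
$\E[|W_k|^{-1/2};T'=k]\le C\theta^{k/2}$ for either chain. So the time
$T''$ from the start of a failed attempt to the start of the next has a
bounded exponential moment. By H\"older's inequality,
$\E[e^{cT''};\mbox{failure}]\le3/4$ for small $c$. The starting times
$t_r$ of the attempts therefore satisfy
$\E\sum_re^{ct_r}\le C(|W|^{-1}+|W'|^{-1})$.

During the last attempt the signs agree forever. Averaging over
$W'\sim\pi$ proves (i). For (ii) take $W'=W$, and let $w_W(u)$ be the
probability that an attempt starts just after the first chain has
emitted $u$. On success the remaining signs are those of the third
chain. These are independent of the past, and their law is at most
$Q_a/\pi(\cM)$.
\end{proof}

Part (i) justifies the description of $Q_a$ in Section II. It also shows
that, under $Q_a$, a past and a future separated by $k$ symbols are
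within $C\theta^k$ of being independent in total variation. We refer to
this as {\em mixing}. By \eqref{weights} and mixing,
$\Lambda(X[0,t))/t$ converges in probability, uniformly in $a$, to a
number $h=h(a)\in[0.156,0.89]$.

\section{Forbidden words, relative entropy and learning}

\subsection{The optimal resolution}

Let $a'<a$. Combining \eqref{gibbs}, \eqref{mono} and \eqref{partition}
we find, for $\tau\le10^{-4}$,
\begin{equation}
Q_a\big(\cL_N(a',\tau)\big)\le C\exp\big(C\tau N-(a-a')N/6\big).
\label{legal}
\end{equation}
So the source with the larger parameter cannot obey the grammar of the
other for much longer than $1/(a-a')$ steps.

On shorter times the two sources are close. For any $a,a'$ at distance
$\delta$ and any $k$,
\begin{equation}
\sum_{|u|=N}|Q_a(u)-Q_{a'}(u)|\le C\big(\delta(N+k)+\theta^k\big).
\label{tv}
\end{equation}
To prove this, start both maps on the segment $x_{-1}=0$,
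$|x_0|\le1/2$, which lies in every $\Delta_a$, and run them for $N+k$
steps. By \eqref{density}, outside a set of length $C\delta(N+k)$ an
$a$-orbit starts at distance more than $C\delta$ from the endpoints and
keeps this distance from zero. By \eqref{shadow}, its final value then
belongs to the $a'$-piece of the same word. The weights of the two
pieces have ratio at least $e^{-2\delta(N+k)}$. So the two laws differ
by $O(\delta(N+k))$. We discard the first $k$ symbols and use
Lemma~\ref{couple}(i).

\begin{proof}[Proof of Theorem \ref{ideal}]
(i) The observed word is legal at $a$. We may assume $n$ large. If the
word is legal at a parameter below $a-t/n$, then by \eqref{shadow} it
belongs to $\cL_n(a-(t+j)/n,\,C/n)$ for some integer $j\ge0$. Sum
\eqref{legal} over $j$.

(ii) By \eqref{tv} with $N=k=n$, the two laws are within $1/3$ in total
variation if $c$ is small. The events that the estimate is closer than
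$c/n$ to one or to the other parameter are disjoint.

(iii) The second claim follows from \eqref{legal}. For the first,
\eqref{gibbs} and \eqref{mono} give
$D_N\ge\E\ln(Q_{a_B}/g_{a_B})+N\delta/6-C$. The expectation is at least
$-C$, by Jensen's inequality and \eqref{partition}.

(iv) Let $k=\lfloor\frac12\log_2L_B\rfloor$. If the first sample wins,
the prefix of length $k$ is legal at $a_A$ or absent from the second
sample. The first event has probability at most
$Ce^{-\delta k/6}\le CL_B^{-\delta/9}$. By mixing, the second sample
contains $J\ge cL_B/\ln^2L_B$ words of length $k$ that are independent
up to an error $O(1/L_B)$. The second event therefore has probability at
most
$\sum_uQ_{a_B}(u)(1-Q_{a_B}(u))^J+C/L_B\le2^k/J+C/L_B\le CL_B^{-1/3}$.
\end{proof}

For the zipper we need forbidden words that fit inside one phrase.

\begin{lemma}\label{forbidden}
Let $\delta=a-a'>0$ and $K\ge C\ln(1/\delta)$. A word of length $K$
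drawn from $Q_a$ is forbidden at $a'$ with probability
$\phi_K\ge c\min(\delta K,1)$.
\end{lemma}
\begin{proof}
Let $T=\lceil C_1/\delta\rceil$ with $C_1$ large. If $K\ge T$, use
\eqref{legal}. Otherwise choose $O(T/K)$ windows of length $K$ such that
every $t\in[-1,T]$ lies in one of them, at least $K/5$ from its ends.
Suppose that all these windows are legal at $a'$. Take the $a'$-solution
with the observed signs on an interval containing all the windows, with
zero boundary values. By \eqref{shadow}, at each $t\in[-1,T]$ it is
within $C\theta^{K/5}$ of a true orbit. Hence
$X[0,T)\in\cL_T(a',C\theta^{K/5})$, which has probability at most $1/2$
by \eqref{legal}. Thus $C(T/K)\phi_K\ge1/2$.
\end{proof}

\subsection{The probability of a long word}

From now on $Q=Q_{a_B}$, $P=Q_{a_A}$ and $X\sim Q$. Unprimed quantities
refer to $a_B$ and primed ones to $a_A$. For $|u|=2k$ put
\[
S(u)=\frac1{g(u)}\int{\bf1}\{P_W(u)>0\}\frac{g_W(u)}{|W|}\,d\pi(W)\le C.
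\]
Lemma~\ref{local} gives
\begin{equation}
\sum_u|Q(u)-S(u)g(u)\omega(u)|\le C\theta^k.\label{S}
\end{equation}
For a word $v$ whose first and last $2k$ letters are $v_1$ and $v_2$,
define
\[
G(v)=S(v_1)\,g(v)\,\omega(v_2).
\]
When $0<Q(u)\le2S(u)g(u)\omega(u)$, put
\[
U(u)=|S'(u)/S(u)-1|,\qquad V(u)=|\omega'(u)/\omega(u)-1|,
\]
and otherwise put $U(u)=V(u)=0$. These measure how a change of parameter
affects the two ends of a word.

\begin{lemma}\label{factor}
For $r\ge4k$ and $0<\eta<1$, the words $v$ of length $r$ with
$|Q(v)-G(v)|>\eta G(v)$ have total $Q$-probability at most
$Cr\theta^k/\eta$. If $\delta k\le1$, then
$\E U+\E V\le C(\delta k+\theta^k)$.
\end{lemma}
\begin{proof}
Write $Q(v)=Q(v_1)\prod_{t=2k}^{r-1}Q(X_t|X[0,t))$. By \eqref{markov},
$p_t$ is within $C\theta^k$ in mean of a function of the last $2k$
symbols. So it is within $C\theta^k$ in mean of $Q(+|X[0,t))$. Replacing
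each factor by the conditional probability of $X_t$ given $W_t$ thus
produces a relative error of mean $O(\theta^k)$. The new product
telescopes to
\[
g_{W_{2k}}(X[2k,r))\frac{|W_r|}{|W_{2k}|}
=(1+O(\theta^k))\frac{g(v)}{g(v_1)}\frac{|W_r|}{|W_{2k}|},
\]
where we used the contraction of slopes. Next replace $|W_{2k}|$,
$|W_r|$ and $Q(v_1)$ by $\omega(v_1)$, $\omega(v_2)$ and
$(Sg\omega)(v_1)$. By Lemma~\ref{local} and \eqref{S}, these relative
errors also have mean $O(\theta^k)$. Markov's inequality for the sum of
all the errors proves the first claim.

In the following sums $u$ is legal at $a_B$. We have
$\E V\le2\sum Sg|\omega'-\omega|\le C\delta k$, and
\[
\E U\le2\sum g\omega|S'-S|
\le2\sum|S'g'\omega'-Sg\omega|+C\sum|g'\omega'-g\omega|.
\]
The first sum on the right is bounded by \eqref{S} and \eqref{tv}. The
second is bounded by Lemma~\ref{local}, \eqref{mono} and
\eqref{partition}.
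\end{proof}

A phrase ends when its probability has dropped to about $1/n$. The next
lemma bounds the correlation between the two ends of such a word. It
loses only a constant factor, even for rare events.

\begin{lemma}\label{ends}
Let $\psi(x)=xe^{-x/6}$ and $\ell\ge5k$. Let $F$ be a function of
$(X_t)_{t<2k}$ and $H$ a function of $(X_t)_{t\ge-2k}$, both with values
in $[0,\Theta]$. Let $H_i$ be $H$ translated to position $i$. For every
$n$,
\[
\E\Big[F\sum_{\ell\le i\le13\ell}H_i\,\psi\big(nG(X[0,i))\big)\Big]
\le C\,\E F\,\E H+C\Theta^2\ell\theta^k.
\]
\end{lemma}
\begin{proof}
Condition on the chain up to time $2k$ and apply Lemma~\ref{couple}(ii).
The words $u$ with $|u|>k$ give the last term. For $|u|\le k$ the future
is $uY$ with $Y\sim Q$. Put $d=i-2k-|u|\ge2k$. Then $H_i$ becomes
$H_d(Y)$. Moreover $nG$ is within a constant factor of
$\zeta\,g(Y[0,d))\,\omega(Y[d-2k,d))$, where $\zeta$ depends neither on
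$Y$ nor on $d$.

Let $\psi^*(x)=\sup_{[x/C,Cx]}\psi$. By stationarity of $Y$, the mean of
the sum over $i$ is at most
\[
\E\Big[H(Y)\sum_{d\ge1}
\psi^*\big(\zeta\,g(Y[-d,0))\,\omega(Y[-2k,0))\big)\Big].
\]
The argument of $\psi^*$ is multiplied by at most $q_*$ when $d$
increases by one. The inner sum is therefore at most $C$, whatever
$\zeta$ and $\omega$ are. Finally $\sum_uw_W(u)\le2$.
\end{proof}

\section{Data compression with two nearby references}

\subsection{Reduction to a fixed dictionary}

Put $\ell=\ln n$ and fix $0<\epsilon\le\min(1/100,(1-\beta)/10)$. All
statements below are for large $n$. A word is {\em long} if
$\Lambda>(1-\epsilon)\ell$, and {\em short} otherwise. By
\eqref{weights} and \eqref{gibbs}, a long word has more than $\ell$
letters and $Q$-probability at most $Cn^{-1+\epsilon}$. Words with at
least $7\ell$ letters are long. Words with at least $13\ell$ letters
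have probability at most $Cn^{-2}$ under either source.

Let $\cD$ be a finite set of words that is closed under taking factors
and contains both letters. Let $\cN_\cD(x)$ be the least number of words
of $\cD$ whose concatenation is $x$. Greedy parsing from either end
reaches as far as possible with any given number of phrases, so it
attains this minimum. Since $0\le\cN_\cD(x)+\cN_\cD(y)-\cN_\cD(xy)\le1$,
there is a rate $\rho(\cD)$ such that
\begin{equation}
0\le\E\,\cN_\cD(X[0,M))-M\rho(\cD)\le1\qquad\mbox{for all }M.\label{rate}
\end{equation}
We use two dictionaries:
\[
\cD(A)=\{\mbox{factors of }A\}\cup\{\mbox{short words}\},\qquad
\cD^0(A)=\{\mbox{factors of }A\}\cup\{\Lambda\le(\beta+\epsilon)\ell\}.
\]
The second is contained in the first. It accounts for what the probe can
copy from itself.

Let $n_0=\lfloor\sqrt n\rfloor$ and
$N=\lfloor n/(n_0+\lceil\ell^2\rceil)\rfloor$. Let $r(P)$ be the mean of
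$\rho(\cD)$ when $\cD$ consists of the short words and the factors of
$N$ independent $P$-blocks of length $n_0$. Define $r(Q)$ likewise.

For these dictionaries, and for $\cD(A)$,
\begin{equation}
\frac{h-o(1)}{(1+\epsilon)\ell}\le\rho(\cD)\le
\frac{h+o(1)}{(1-\epsilon)\ell}.\label{first}
\end{equation}
Indeed, $\Lambda$ is additive up to $O(1)$ per phrase, and we apply
\eqref{rate} with $M=\lceil\ell^2\rceil$. Parsing into maximal short
words gives the upper bound. For the lower bound, $n$ letters of text
offer at most $n$ starting positions. So $X[0,M)$ contains a word of
$\cD$ with $\Lambda>(1+\epsilon)\ell$ with probability at most
$CMn^{-\epsilon}$.

\begin{lemma}\label{reduce}
Let $M\ge\ell^2$ and $M^{10}\le\min(n^\epsilon,n^\beta)$. With
probability at least $1-C/M$:
\begin{enumerate}
\item[(a)] $|\rho(\cD(A))-r(P)|\le C/M$;
\item[(b)] $[\cN(A+B^*)-\cN(A)]/m\ge\rho(\cD^0(A))-C/M$;
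\item[(c)] if $P=Q$, then $[\cN(A+B^*)-\cN(A)]/m\le\rho(\cD(A))+C/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{rate} we may replace $\rho$ by
$\rho_M=\E\,\cN_\cD(X[0,M))/M$. Select in $A$ a family of $N$ blocks
separated by gaps $\lceil\ell^2\rceil$. A long factor of $A$ that is not
inside a block contains a long factor starting at one of
$O(\sqrt n\,\ell^3)$ positions. Discarding such factors changes $\rho_M$
by $O(M\ell^3n^{-1/2+\epsilon})$. By mixing, the blocks can be made
independent except with probability $CN\theta^{\ell^2}$. Changing one
block changes $\rho_M$ by at most $CMn_0n^{-1+\epsilon}$. The
Efron--Stein inequality bounds the variance by $CM^2n^{-1/2+2\epsilon}$,
and Chebyshev's inequality gives (a).

For (b) and (c), cut $B^*$ into chunks of length $M$. For a fixed $\cD$,
the sum of $\cN_\cD$ over the chunks has variance $O(mM)$ by mixing. It
therefore equals $m\rho(\cD)+O(m/M)$ except with probability $C/M$. Note
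that $\cN(A+B^*)-\cN(A)$ counts the phrases starting in $B^*$.

(b) Call a chunk bad if it has a factor with
$\Lambda>(\beta+\epsilon)\ell$ which also starts earlier, either in
$B^*$ or in the last $8\ell$ letters of $A$. Given $A$ and the two
starting positions, the shortest such factor is determined by the
letters before it. By (C2), a chunk is bad with probability at most
$CMmn^{-\beta-\epsilon}\le CMn^{-\epsilon}$. So the fraction of bad
chunks is at most $1/M$, except with probability $C/M$.

Consider the part of an LZ77 phrase lying in another chunk. Either it is
copied from inside $A$, or it has $\Lambda\le(\beta+\epsilon)\ell$.
Otherwise its last $\lceil7\ell\rceil$ letters, or all of them if there
are fewer, would make the chunk bad. So this part belongs to $\cD^0(A)$.
Cutting at the ends of the chunks adds at most $m/M$ phrases.

(c) Now call a chunk bad if one of its short factors is absent from $A$.
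By \eqref{partition}, a chunk has a short factor with
$Q(v)<n^{-\epsilon/2}g(v)$ with probability at most
$CM\ell n^{-\epsilon/2}$. Any other short word has
$Q(v)\ge n^{-1+\epsilon/2}$. By mixing it is absent from $A$ with
probability at most $(1-Q(v))^{n/\ell^3}+Cn\theta^{\ell^2}$. Again the
fraction of bad chunks is at most $1/M$, except with probability $C/M$.
Parse the bad chunks into letters, and the others optimally into factors
of $A$. The greedy parsing of LZ77 does at least as well.
\end{proof}

\subsection{Exchanging the reference}

The dictionaries defining $r(P)$ contain all short words, so short
forbidden words cost nothing in them. We show that the remaining
differences between $P$ and $Q$ can save only a small multiple of
$\delta$ phrases per letter.

\begin{lemma}\label{swap}
There are $\gamma_0>0$ and $C$, depending only on $b$, such that for
$n^{-\gamma_0}\le\delta\le1/\ell$
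\[
r(Q)-r(P)\le C\delta\Big(\frac{\ln(1/\delta)}{\ell}
+\delta\ln^2(1/\delta)\Big).
\]
\end{lemma}
\begin{proof}
Put $M=\lceil\delta^{-2}\rceil$ and $\eta=M^{-2}$. Put
$k=\lceil C_0\ln M\rceil$, with $C_0$ so large that
$\theta^k\le M^{-10}$ in Lemmas~\ref{factor} and \ref{ends}. For small
$\gamma_0$ we have $\ell^2\le M\le n^{0.001}$ and $5k\le\ell$. We parse
the word $x=X[-T_1,T_2)$, where $T_1,T_2$ are independent and uniform in
$\{M+1,\dots,2M\}$.

{\em Step 1: regular words.} Call $x$ regular if the following hold.
\begin{enumerate}
\item[(R1)] No word with at least $\ell/2$ letters occurs twice in $x$.
\item[(R2)] Every factor $v$ with $\ell\le|v|\le13\ell$ satisfies
$|Q(v)-G(v)|\le\eta G(v)$ and $P(v)\le\max\{Q(v),(1+\eta)G'(v)\}$.
\item[(R3)] Every factor $u$ of length $2k$ satisfies
$0<Q(u)\le2(Sg\omega)(u)$ and $U(u),V(u)\le M^2$.
\end{enumerate}
These fail with probability $O(1/M)$. For (R1) use (C2) and
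$q_*^{\ell/2}\le n^{-0.078}$. For (R2) use Lemma~\ref{factor} for both
sources, noting that a word violating the second inequality has
$Q(v)<P(v)$. For (R3) use \eqref{S} and Markov's inequality. Irregular
words thus contribute $O(1)$ to the mean number of phrases. In Steps
2--4 we fix a regular $x$.

{\em Step 2: what one block contains.} Call two factors of $x$ separate
if they share at most one position. Let $E$ be the event that a given
block contains two separate long factors of $x$. If the block has law
$R\in\{P,Q\}$, then for every long factor $v$
\begin{equation}
R(E)\le n_0n^{-1.06},\qquad
R(\mbox{the block contains }v)=n_0R(v)+O(n_0n^{-1.06}).\label{block}
\end{equation}
To see this, note that $g'\le Cg$ on words of length $O(\ell)$, since
$\delta\ell\le1$. In $E$ we may shorten both factors to at most $8\ell$
letters, which leaves $O(M^2\ell^2)$ pairs. For each pair, disjoint
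occurrences in the block have mean number at most
$Cn_0^2n^{-2+2\epsilon}$, by (C1). By (R1), overlapping occurrences
share fewer than $\ell/2$ letters. So their mean number is at most
$Cn_0\ell\,n^{-1+\epsilon}q_*^{\ell/2}$. This gives the first bound. The
same estimates apply to two occurrences of one factor $v$ with
$|v|\le13\ell$, and inclusion--exclusion gives the second. For longer
$v$ both sides are $O(n_0n^{-2})$.

{\em Step 3: what one block saves.} Replace the $N$ blocks of law $Q$ by
blocks of law $P$, one at a time. At a given stage let $\cD$ be formed
by the short words and the other $N-1$ blocks, and let $J=\cN_\cD(x)$.
Let $j_0<j_1<\cdots$ be the cut points of the greedy parsing from the
left, and $i_0>i_1>\cdots$ those of the greedy parsing from the right.
Define
\[
v_s=x[j_s,\,i_{J-2-s}),\qquad0\le s\le J-2.
\]
If $v_s$ were available, $J-1$ phrases would suffice. Thus
$v_s\notin\cD$, and $v_s$ contains the long factor $x[j_s,j_{s+1}+1)$.
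These long factors are separate. So, outside $E$, the remaining block
contains at most one $v_s$.

Outside $E$, a parsing can use only one new word from this block. That
word splits into two short ones, since otherwise it would contain two
separate long factors. So it saves at most one phrase. If it does save
one, and $s$ phrases precede it, then it covers $v_s$ by the extremal
property of greedy parsing.

Hence, outside $E$, the saving equals the number of $v_s$ contained in
the block. By \eqref{block}, its mean given $\cD$ is
$n_0\sum_sR(v_s)+O(Mn_0n^{-1.06})$. We sum over the $N\le n/n_0$ stages.
The mean number of phrases with $Q$-blocks exceeds that with $P$-blocks
by at most $O(1)$ plus the average over the stages of
\begin{equation}
\sum_{v=x[j,i)}n\,(P(v)-Q(v))_+\,\Pr(\Gamma_{j,i},\ v\notin\cD).
\label{russo}
\end{equation}
The sum runs over the long factors with at most $13\ell$ letters. Here
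$\Gamma_{j,i}$ is the event that $j$ is a cut point from the left and
$i$ a cut point from the right.

{\em Step 4: absence of $v$.} Reveal which blocks contain a long factor
of $x$ separate from $v$, and reveal their contents. This determines
$\Gamma_{j,i}$. Each block is revealed with probability $o(1)$, so at
least $N/2$ remain, except with probability $e^{-cN}$. The remaining
blocks are conditionally independent. If $P(v)>Q(v)$, then by
\eqref{block} each contains $v$ with probability at least
$n_0Q(v)-Cn_0n^{-1.06}$, whichever law it has. Therefore
\[
\Pr(\Gamma_{j,i},\ v\notin\cD)\le2e^{-nQ(v)/3}\Pr(\Gamma_{j,i})+e^{-cN}.
\]
Let $U_j$ and $V_i$ be the values of $U$ and $V$ on the first and last
$2k$ letters of $v$, truncated at $M^2$. By (R2), (R3) and \eqref{mono},
\[
(P(v)/Q(v)-1)_+\le C(\delta\ell+U_j+V_i+U_jV_i),\qquad
nQ(v)e^{-nQ(v)/3}\le2\psi(nG(v)).
\]

{\em Step 5: averaging over $x$.} Let $F_j$ be $1/M$ times the number of
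$d\in[0,4M]$ for which $j$ is a cut point of the greedy parsing started
at $j-d$. Define $H_i$ in the same way from the right. Since $T_1$ and
$T_2$ are independent, averaging the indicator of $\Gamma_{j,i}$ over
them gives at most $F_jH_i$.

For each fixed $\cD$, the sequences $F_j$ and $H_i$ are stationary and
bounded by $5$. Their means are $O(1/\ell)$, because a greedy phrase has
at least $\lfloor\ell\rfloor$ letters. Moreover $F_j$ depends only on
the letters up to $j$, and $H_i$ only on those from $i-1$ on. Up to
$O(1)$, the contribution of the regular $x$ to the mean of \eqref{russo}
is at most
\[
C\sum_{|j|\le2M}\E\sum_{\ell\le i-j\le13\ell}
\big(\delta\ell\,F_jH_i+U_jH_i+F_jV_i+U_jV_i\big)\,
\psi\big(nG(X[j,i))\big).
\]
Apply Lemma~\ref{ends} to each of the four terms, with $\cD$ fixed and
$\Theta=M^2$, and then Lemma~\ref{factor}. The result is at most
$CM(\delta/\ell+\delta k/\ell+\delta^2k^2+1/M)$. Dividing by the mean
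length of $x$ and using \eqref{rate} proves the lemma.
\end{proof}

\subsection{The cost of forbidden words}

\begin{lemma}\label{signal}
There are $c_\beta,\gamma_\beta>0$, independent of $\epsilon$, with the
following property. If $a_B-a_A=\delta\ge n^{-\gamma_\beta}$ and $A$ is
any word of length $n$ that is legal at $a_A$, then
\[
\rho(\cD^0(A))-\rho(\cD(A))\ge c_\beta\min(\delta,1/\ell).
\]
\end{lemma}
\begin{proof}
Here the constants may depend on $\beta$. Let $M=\lfloor\sqrt n\rfloor$
and parse $X[0,T)$, with $T$ uniform in $\{M+1,\dots,2M\}$. Except with
probability $O(M/n)$, no factor of $X[0,T)$ with $13\ell$ or more
letters belongs to $\cD(A)$.

Put $K=\lfloor(1-\beta)\ell/100\rfloor$ and divide $[0,M)$ into cells
$[\nu K,(\nu+1)K)$. Declare each cell active by an independent fair
coin. Constraint $\nu$ says: if cell $\nu$ is active and its word is
forbidden at $a_A$, then no phrase with $\Lambda>(\beta+\epsilon)\ell$
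may contain the whole cell. Every $\cD^0(A)$-parsing obeys all the
constraints. We start from the $\cD(A)$-parsings and impose the
constraints from left to right. The allowed intervals remain closed
under taking subintervals, so greedy parsing remains extremal.

Choose an integer $d=O(1)$ with $|hdK-(1+\beta)\ell/2|\le K$. For
$d\le\nu\le M/K-3$ consider three events.
\begin{enumerate}
\item[(E1)] The constrained greedy parsing from the left has a cut point
$j$ with $(\nu-d)K<j\le(\nu-d+1)K$. The word formed by the cells
$\nu-d+1,\dots,\nu-2$ has $\Lambda$ within $4K$ of $(1+\beta)\ell/2$.
\item[(E2)] The cells $\nu-d+1,\dots,\nu-1$ are inactive. Cell $\nu$ is
active and forbidden.
\item[(E3)] The greedy $\cD(A)$-parsing from the right has a cut point
$i$ in cell $\nu+2$.
\end{enumerate}
Suppose that all three occur. Then $\Lambda(X[j,i))$ is within $10K$ of
$(1+\beta)\ell/2$, so it lies between $(\beta+\epsilon)\ell$ and
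$(1-\epsilon)\ell$. Thus $X[j,i)$ is an allowed phrase before constraint
$\nu$ is imposed, and is not allowed afterwards.

Let $j$ be reached in $s$ phrases from the left, and $i$ in $s'$ phrases
from the right. Before the constraint, $s+s'+1$ phrases suffice.
Afterwards they do not, because one of them would have to cover $[j,i)$.
So constraint $\nu$ raises the minimum by at least one.

The three events depend on different coins,and on stretches of $X$ separated by at least $K-1$ letters. By mixing,
they occur together with probability at least
$2^{-d}\phi_K\Pr({\rm E1})\Pr({\rm E3})-C\theta^K$.

Since phrases have fewer than $13\ell$ letters, a positive fraction of
the cells contain a cut point from the left. The condition on $\Lambda$
in (E1) has probability $1-o(1)$. Hence
$\sum_\nu\Pr({\rm E1})\ge cM/\ell$. Next, by stationarity, averaging
(E3) over $T$ amounts to fixing the right end and sliding the cell
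through $M$ consecutive positions. Hence $\Pr({\rm E3})\ge c$ for every
$\nu$.

By \eqref{rate}, the difference of the two rates is at least
$c\phi_K/\ell-C\theta^K-C/M$. For small $\gamma_\beta$,
Lemma~\ref{forbidden} applies and gives the claim.
\end{proof}

\section{The experiment of recognition}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\epsilon$ as in Section V and also at most $c_\beta/12$. Choose
$\gamma\le\min(\gamma_0,\gamma_\beta)$ so small that
$M=\lceil n^{2\gamma}\rceil$ is allowed in Lemma~\ref{reduce}, and that
$C\gamma\le c_\beta/5$ for the constant of Lemma~\ref{swap}. Put
$\bar\delta=\min(\delta,1/\ell)$. For $\delta\ge n^{-\gamma}$ and large
$n$,
\[
r(Q)-r(P)\le c_\beta\bar\delta/4.
\]
This follows from Lemma~\ref{swap} if $\delta\le1/\ell$, and from
\eqref{first} otherwise. Apply Lemma~\ref{reduce} to the references $A$
and $B$. With probability at least $1-C/M$,
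\[
\frac{\hat D(B\|A)}{\ell}\ge
\big[\rho(\cD^0(A))-\rho(\cD(A))\big]-\big[r(Q)-r(P)\big]-\frac CM.
\]
The first bracket is never negative. When $a_B>a_A$ it is at least
$c_\beta\bar\delta$, by Lemma~\ref{signal}. Since $1/M=o(\bar\delta)$,
we obtain
\[
\hat D(B\|A)\ge\tfrac23c_\beta\bar\delta\ell\quad(a_B>a_A),\qquad
\hat D(B\|A)\ge-\tfrac13c_\beta\bar\delta\ell\quad(a_B<a_A).
\]
The first inequality is (ii). Adding the bounds for $\hat D(B\|A)$ and
$\hat D(A\|B)$ gives (iii). If $a_A=a_B$, Lemma~\ref{reduce} shows that
both phrase counts, divided by $m$, equal $r(Q)+O(1/M)$. This gives (i).

Finally, fix $a_A>a_B$. Choose $\epsilon$ as in Section V with
$(1-3\epsilon)(1+\delta/6)\ge1+\epsilon$. By \eqref{mono},
\eqref{weights} and \eqref{gibbs}, a word with
$\Lambda>(1-3\epsilon)\ell$ has $P$-probability at most
$Cn^{-1-\epsilon}$. So it occurs in $A$ with probability at most
$Cn^{-\epsilon}$. The proof of the lower bound in \eqref{first} then
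gives $\rho(\cD^0(A))\ge(h-o(1))/((1-3\epsilon)\ell)$ with probability
tending to one. With the upper bound in \eqref{first} for $\cD(B)$ and
Lemma~\ref{reduce}, this yields $\hat D(B\|A)\ge\epsilon h$.
\end{proof}

\section{Conclusions}

For the Lozi sources considered here, the relative entropy is infinite
in at least one direction for every pair of distinct parameters. This
does not obstruct recognition by zipping. The forbidden words that make
it infinite also give a signal that is at least linear in small
differences of the parameter. The slowly decaying redundancy of LZ77 is
stable enough under a change of reference to leave this signal visible
at polynomially small distances. When the model is known, the same words
determine the parameter to the optimal order $1/n$, instead of the order
$n^{-1/2}$ of regular statistical models.

Several questions remain. Our exponent $\gamma$ is small, and we have
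not determined the best one. We have not proved that the unsymmetrized
estimate is positive at polynomially small distances when the reference
has the larger parameter. The values $1.52\le a<1.598$, which were also
explored in \cite{source} and include those of its learning curves,
would need a replacement for \eqref{two}. Codes with variable-length
pointers, and the simultaneous recognition of $a$ and $b$, are not
treated.

\end{document}
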